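# When Does PowerSGD Converge? Block-Diagonal Noise Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Chen and Yuan showed that PowerSGD can fail to converge, and repaired it with periodic singular value decompositions. We determine when the original algorithm needs repair. Fix a law for the gradient noise. Under a rank condition and with mini-batches of size at least $2r+3$, rank-$r$ PowerSGD converges on every smooth objective with bounded gradients **if and only if** the noise matrices are not simultaneously block diagonal with a proper block of at least $r$ columns. When it converges, the leading term of its rate is that of PowerSGD+. The noise may be extremely degenerate: two-point noise never suffices, while generic three-point noise suffices in every dimension. We also treat noise that depends on the iterate, and prove convergence on generic finite sums in $n\times n$ matrices with only $n+4$ samples.

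## 1 Introduction

Data-parallel training on $N$ nodes solves
$$\min_{X\in\mathbb R^{m\times n}} f(X)=\frac1N\sum_{i=1}^N f_i(X),\qquad f_i(X)=\mathbb E_{\xi\sim\mathcal D_i}F(X;\xi),\qquad m\ge n .$$
Averaging a full gradient costs $mn$ numbers per step. PowerSGD [2] sends only $(m+n)r$. It takes one warm-started step of power iteration and carries the unsent part forward by error feedback [3].

The standard theory of error feedback [4, 5] requires a contractive compressor, and one power step is not contractive. Related analyses assume contraction [7], add periodic SVDs [6], or use an exact projection [8]. Xie, Chen and Yuan [1] showed that the difficulty is real: they gave a $2\times2$ problem on which PowerSGD stalls for every learning rate. They attribute the failure to noisy or quickly changing gradients. Their remedy, PowerSGD+, sends the full matrix and computes its SVD every $\tau$ steps.

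This leaves the status of the deployed algorithm open. Their example could be a sign of widespread instability, or it could depend on a special structure.

**Contribution.** We identify that structure and prove that nothing else causes failure.

- For a fixed noise law we give a necessary and sufficient condition for convergence of unmodified PowerSGD (Corollary 1). It involves only the linear span of the noise. The size of the noise is irrelevant, and its covariance may have rank two.
- For noise that varies with $X$ we give a sufficient condition that needs only two samples per batch (Theorem 2). It holds for generic finite sums with far fewer samples than parameters (Corollary 2).
- The main tool is a deterministic inequality valid for every run of PowerSGD (Lemma 1). It bounds the number of large transmissions, regardless of the size of the error buffer.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The rank satisfies $1\le r<n$.

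**The algorithm.** All nodes use the same projection. Hence the averaged gradient $g_t$ and averaged buffer $e_t$ obey the closed recursion
$$
\begin{aligned}
&\Delta_t=e_t+g_t,\qquad P_t=\mathrm{QR}(\Delta_tQ_{t-1}),\qquad Q_t=\mathrm{QR}(\Delta_t^\top P_t),\qquad C_t=P_tP_t^\top\Delta_t,\\
&e_{t+1}=\Delta_t-C_t,\qquad M_t=\mu M_{t-1}+C_t,\qquad X_{t+1}=X_t-\eta M_t .
\end{aligned}\tag{1}
$$
Here $0\le\mu<1$, $e_0=M_{-1}=0$, and $Q_{-1}$ has $r$ orthonormal columns.

**QR decomposition.** $\mathrm{QR}(Y)$ has $r$ orthonormal columns whose span contains the columns of $Y$. If $Y$ is rank deficient, the missing columns are supplied by a *completion rule*, which may be any measurable function of the history. In [1, 2], $Q_t$ is left unnormalized. The two versions produce the same iterates as long as $\Delta_tQ_{t-1}$ has rank $r$.

**Assumptions.** We use those of [1], with the mini-batch made explicit.

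**Assumption 1.** $f$ is $L$-smooth and bounded below.

**Assumption 2.** $g_t=\nabla f(X_t)+\zeta_t$ with $\zeta_t=\zeta_t^1+\dots+\zeta_t^b$. Given the past $\mathcal F_t$, the summands are independent with a common mean-zero law $\nu_{X_t}$. For all $X$, $b\int\|\zeta\|_F^2\,d\nu_X\le\sigma^2/N$.

**Assumption 3.** $\|\nabla f\|_F\le\omega$. We put $G^2=\omega^2+\sigma^2/N$.

For heterogeneous nodes, $b$ is the local batch size and $\zeta^j_t$ collects the $j$-th sample of every node. For nodes that share a distribution, $b$ may be taken to be the total batch size. Gaussian noise, with any covariance, has this form for every $b$.

**Noise geometry.** The *noise space* $\mathcal S$ of a mean-zero law is the span of its support. It is also spanned by the differences of support points.

**Definition 1.** Let $V\subset\mathbb R^n$ be a subspace with $r\le\dim V<n$.

- $V$ *splits* $\mathcal S$ if $SV\perp S'V^\perp$ for all $S,S'\in\mathcal S$.
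- $V$ is a *common singular subspace* if $SV\perp SV^\perp$ for all $S\in\mathcal S$.

Splitting means that one pair of orthonormal bases makes every noise matrix block diagonal. A subspace that splits $\mathcal S$ is a common singular subspace.

**Definition 2.** $\mathcal S$ is *$r$-regular* if for every $Q\in\mathbb R^{n\times r}$ of rank $r$ there is $S\in\mathcal S$ with $\operatorname{rank}(SQ)=r$.

Regularity holds as soon as one matrix in $\mathcal S$ has full column rank. If $\mathcal S$ is $r$-regular and the noise has a density on $\mathcal S$, then almost surely no completion is ever needed.

## 3 Block-diagonal noise and non-convergence

In the example of [1], all stochastic gradients are diagonal in the basis $(1,1),(1,-1)$. The algorithm enters one block while the true gradient lies in the other. Their argument extends to every regular noise space that splits.

**Theorem 1 (Non-convergence).** *Let $\nu_X\equiv\nu$, and suppose its noise space is $r$-regular and is split by $V$. There exist a convex $f$ satisfying Assumptions 1 and 3, a completion rule, and $\epsilon_0>0$ with the following property. For $X_0=0$ and all $\eta,\mu$, the event*
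$$\|\nabla f(X_t)\|_F^2=\epsilon_0\quad\text{for all }t\ge0$$
*has probability one if the columns of $Q_{-1}$ lie in $V$. If $\nu$ has finite support and smallest atom mass $p_{\min}$, the event has probability at least $p_{\min}^b$ for every $Q_{-1}$.* (Proof in Appendix A.)

## 4 Convergence without a safeguard

**Convergence guarantees.** Our main result is the converse.

**Theorem 2 (Convergence).** *Let Assumptions 1–3 hold, together with one of the following conditions.*

- **(A)** *$\nu_X\equiv\nu$ and $b\ge2r+3$. The noise space is $r$-regular and no subspace splits it.*
- **(B)** *$b\ge2$, and $X\mapsto\nu_X$ is uniformly continuous in the Lévy–Prokhorov metric. No law in the weak closure of $\{\nu_X\}$ has a common singular subspace.*

*Put $\bar\eta=\eta/(1-\mu)$, and let $\Delta F>0$ bound $f(X_0)-\inf f$. There is a constant $\Lambda$, independent of $T$, $\eta$, $X_0$, $Q_{-1}$ and the completion rule, such that for $\bar\eta\le1/(2L)$,*
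$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X_t)\|_F^2\le\frac{4\Delta F}{\bar\eta T}+\frac{2L\bar\eta\sigma^2}{N}+\Lambda(\bar\eta^2+T\bar\eta^4).\tag{2}$$
*In particular, for large $T$ the choice $\bar\eta=\sqrt{2N\Delta F/(L\sigma^2T)}$ gives*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X_t)\|_F^2\le\sqrt{\frac{32L\sigma^2\Delta F}{NT}}+O\!\left(\frac1T\right).\tag{3}$$
(Proof in Appendix B.)

Theorems 1 and 2 together give an exact criterion.

**Corollary 1 (Dichotomy).** *Fix a noise law $\nu$ with $r$-regular noise space $\mathcal S$, and let $b\ge 2r+3$. The following are equivalent.*

1. *No subspace splits $\mathcal S$.*
2. *Rate (3) holds for every $f$ satisfying Assumptions 1 and 3, every initialization and every completion rule.*
3. *For all such choices, $\inf_{\eta,t}\mathbb E\|\nabla f(X_t)\|_F^2=0$.*

*If $\nu$ has finite support, the equivalence remains true when $Q_{-1}$ is drawn from any prescribed distribution.*

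**Remark 1.** The leading term of (3), including its constant and the speedup in $N$, is the one proved for PowerSGD+ in [1]. Here it is obtained with no SVD, no full-matrix communication and no added randomness.

**Remark 2.** $\Lambda$ depends on the dimensions and the noise laws, and in general we obtain it by compactness. Appendix D makes it effective under (B) for a fixed law.

**Idea of the proof.** Degenerate noise need not move $Q_t$ toward a neglected direction in one step, so the overlap must spread through a chain of other directions. Each link of the chain loses a factor $\|C_t\|^2$, which a large buffer could make arbitrarily large. Lemma 1 shows that large $C_t$ are rare, whatever the buffer contains.

We then study the subspace of directions that $Q_t$ avoids. Avoidance forces certain polynomials in the noise to be small. Their top-degree parts do not involve the buffer, and they can be isolated by resampling members of the batch. A polynomial of degree $2$ shows that the avoided subspace is invariant under $S^\top S$. A polynomial of degree $2r+3$, built from two consecutive steps, shows that it is invariant under $S^\top S'$. This is a splitting.

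**Connections with other work.** Analyses of the noisy power method [9, 10] treat a fixed matrix with a spectral gap and small perturbations. The subspace result in [2] also concerns a fixed matrix. Our condition resembles irreducibility for random matrix products [11], which has been used to study SGD in [12]. That theory does not apply directly, because $\Delta_t$ depends on the earlier subspaces and may be unbounded.

The resampling step is the decoupling device used for polynomial anti-concentration in [13]. Lemma 1 is a perturbed analogue of the finite termination of Golub–Kahan bidiagonalization [14]. The final descent step follows [5, 1].

## 5 Examples

**Two points and three points.** Mean-zero noise on two points spans a single matrix $S$. Any $n-1$ right singular vectors of $S$ span a splitting subspace. So Theorem 1 applies when $S$ has full column rank, and Appendix A covers the remaining case.

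Noise on three points spans two matrices $S,S'$. Generically, $S^\top S$ has simple spectrum and $S'^\top S'$ has no zero entry in its eigenbasis. There is then no common singular subspace, so (B) holds for all $m,n,r$.

**Entrywise noise.** Let each noise sample be $\pm E_{ij}$, a signed matrix unit, where $(i,j)$ is a random edge of a bipartite graph that meets every column. The products $E_{ij}^\top E_{ij'}$ link columns that share a row. For $r=1$, a splitting therefore exists exactly when the columns lie in more than one component. A spanning tree is enough for convergence.

**Conformal noise.** Let $\mathcal S$ be spanned by the $2\times2$ identity and the rotation by $\pi/2$. Every line is a common singular subspace, but none splits $\mathcal S$. Thus (A) covers cases that (B) does not.

**Finite sums.** Let $f=\frac1k\sum_{j=1}^kF_j$ be bounded below, and let each $F_j$ have a bounded Lipschitz gradient. Suppose the $F_j$ are definable in an o-minimal structure [15]. This includes losses built from algebraic operations, $\exp$ and $\log$ [16], such as softmax regression. Each batch consists of $b\ge2$ indices drawn uniformly with replacement.

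**Corollary 2 (Generic convergence).** *Suppose $(k-2)(n-1)>mn$. For Lebesgue-almost every $(A_1,\dots,A_k)$ with $\sum_jA_j=0$, the losses $F_j(X)+\langle A_j,X\rangle$ satisfy (B) at every rank. Hence PowerSGD attains (3).* (Proof in Appendix C.)

The perturbation is made once and leaves $f$ unchanged. For $m=n\ge3$, it is enough to have $k=n+4$ samples for the $n^2$ parameters.

## 6 Conclusion

For a fixed regular noise law and batches of size at least $2r+3$, the block structure behind the counterexample of [1] is the only obstruction to convergence of PowerSGD. Without that structure, the noise does the work of the periodic SVD. For smaller batches and for iterate-dependent noise our condition is only sufficient, and the case $b=1$ remains open. The best dependence of $\Lambda$ on the dimension is also open.

## A Non-convergence under split noise

*Proof of Theorem 1.* Let $\Pi$ be the orthogonal projector onto $V$, and let $U=\operatorname{span}\{Sv:S\in\mathcal S,\ v\in V\}$. By regularity, $\dim U\ge r$ and some $S_0\in\operatorname{supp}\nu$ has $S_0(I-\Pi)\neq0$. Define
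$$A=-bS_0(I-\Pi),\qquad f(X)=2\log\bigl(1+\exp\langle A,X\rangle\bigr),\qquad\epsilon_0=\|A\|_F^2 .$$
This $f$ is convex and satisfies Assumptions 1 and 3. Its gradient is always a multiple of $A$, and equals $A$ when $\langle A,X\rangle=0$. Use the rule that completes $P_t$ inside $U$, and $Q_t$ inside $V$, whenever the given columns lie there.

Call a matrix *block diagonal* if it maps $V$ into $U$ and $V^\perp$ into $U^\perp$. All elements of $\mathcal S$ are block diagonal. So is $A$, and hence so is every $g_t$.

Suppose that $e_t$ is block diagonal and the columns of $\Delta_tQ_{t-1}$ lie in $U$. Then $P_t$ lies in $U$ and $Q_t$ lies in $V$. So $C_t$ has range in $U$ and vanishes on $V^\perp$. It follows that $\langle A,C_t\rangle=0$ and that both suppositions hold at time $t+1$. If they hold at time $0$, then $\nabla f(X_t)=A$ for all $t$.

They hold at time $0$ if $Q_{-1}$ lies in $V$. They also hold for every $Q_{-1}$ on the event $\zeta_0^1=\dots=\zeta_0^b=S_0$, since then $\Delta_0=A+bS_0=bS_0\Pi$ has range in $U$. ∎

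*Two-point noise with a kernel.* Suppose $\mathcal S=\operatorname{span}(S)$ and $Sw=0$ for a unit vector $w$. Pick a unit vector $u$ with $S^\top u=0$. The same induction, with $V=w^\perp$, $U=u^\perp$ and $A=uw^\top$, shows failure whenever $Q_{-1}$ lies in $V$.

## B Convergence of unmodified PowerSGD

For every completion rule, recursion (1) gives
$$e_{t+1}Q_{t-1}=0,\qquad C_t=C_tQ_tQ_t^\top,\qquad\Delta_t^\top\Delta_t=C_t^\top C_t+e_{t+1}^\top e_{t+1}.\tag{4}$$
Hence $\Delta_t^\top\Delta_tQ_{t-1}=Q_tQ_t^\top C_t^\top C_tQ_{t-1}$. For every vector $z$, it follows that
$$\|z^\top\Delta_t^\top\Delta_tQ_{t-1}\|\le\|C_t\|^2\,\|Q_t^\top z\|.\tag{5}$$

### B.1 Large transmissions are rare

**Lemma 1.** *For arbitrary $e_0$, $Q_{-1}$ and $g_0,g_1,\dots$, and for all $B>0$ and $K\ge1$,*
$$\#\{0\le s<K:\|C_s\|\ge B\}\le4n+\frac6B\sum_{s=0}^{K}\|g_s\|_* .$$

*Proof.* Put $R_A=(A^\top A+B^2I)^{-1}$ and $H(A)=I-B^2R_A$. Then $0\preceq H(A)\preceq I$, and $H(A)$ is increasing in $A^\top A$ for the semidefinite order. For $A'=A+g$,
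$$H(A')-H(A)=B^2R_{A'}(A'^\top g+g^\top A)R_A .$$
Since $\|AR_A\|\le1/(2B)$ and $\|R_A\|\le B^{-2}$ for every $A$, we obtain
$$\|H(A+g)-H(A)\|_*\le\|g\|_*/B.\tag{6}$$
By (4), $H(\Delta_s)-H(e_{s+1})\succeq0$. Call its trace $d_s$. Telescoping and (6) give
$$\sum_{s=0}^Kd_s\le n+\frac1B\sum_{s=0}^K\|g_s\|_*.\tag{7}$$

Suppose $\|C_s\|\ge B$, and let $q$ be a top right singular vector of $C_s$. Then $q^\top H(\Delta_s)q\ge q^\top H(C_s)q\ge\frac12$. Also $q$ lies in the span of $Q_s$, so $e_{s+2}q=0$ and $q^\top H(e_{s+2})q=0$. Passing from $\Delta_s$ through $e_{s+1}$ and $\Delta_{s+1}$ to $e_{s+2}$ yields
$$\tfrac12\le d_s+\|g_{s+1}\|_*/B+d_{s+1}.$$
Sum over these $s$ and apply (7). ∎

### B.2 No direction is avoided

**Lemma 2.** *Under the hypotheses of Theorem 2 there is an integer $K$, independent of $\eta$, the initialization and the completion rule, with the following property. For every $t$ and every $\mathcal F_t$-measurable unit vector $v$,*
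$$\mathbb P\Bigl(\max_{t\le s<t+K}\|Q_{s-1}^\top v\|\ge\tfrac1K\ \text{ or }\max_{t\le s<t+K}\|X_s-X_t\|_F>\tfrac1K\ \Bigm|\mathcal F_t\Bigr)\ge\frac1K.\tag{8}$$

*Proof.* Suppose not. For each $K$, fix a run, a history and a vector $v_K$ that violate (8), and relabel time $t$ as $0$. The initial states are now deterministic, and $e_0$ may be arbitrarily large.

**Step 0: setup.** Modify the $K$-th run so that it queries the oracle at $X_0$ whenever $\|X_s-X_0\|_F>1/K$. The modified run agrees with the original until this first happens. So, with probability at least $1-1/K$, it satisfies $\|Q_{s-1}^\top v_K\|<1/K$ for all $0\le s<K$. Its gradients have the form $g_s=\bar g_s+\zeta_s$, where $\bar g_s$ is determined by the past and $\|\bar g_{s+1}-\bar g_s\|_F\le2L/K$.

The laws $\nu_X$ are tight. Pass to a subsequence along which $v_K\to v$ and $\nu_{X_0}\to\nu$. The limit has mean zero because second moments are bounded. Let $\mathcal S$ be its noise space. By uniform continuity, the conditional laws of all $\zeta_s^j$ converge to $\nu$, uniformly in $s$ and the history.

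Let $s$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. "The past" means $(s,\mathcal F_s)$. The symbols $o_P(1)$ and $O_P(1)$ denote convergence to zero and boundedness in probability as $K\to\infty$. Replacing $s$ by $s+1$ changes probabilities by at most $1/K$. Lemma 1 gives
$$\mathbb P(\|C_s\|\ge B)\le4n/K+12\sqrt n\,G/B,\tag{9}$$
so $C_s=O_P(1)$. Also $\zeta_s=O_P(1)$. Define the deterministic subspace
$$\mathcal N=\{w:Q_{s-1}^\top w=o_P(1)\}=\{w:Q_s^\top w=o_P(1)\}.$$
It contains $v$. Moreover $r=\|Q_{s-1}\|_F^2\le\dim\mathcal N^\perp+o_P(1)$. Hence $r\le\dim\mathcal N^\perp<n$.

**Step 1: a claim about polynomials.** *Let $1\le d\le b$. Let $\pi$ be a vector-valued polynomial of degree at most $d$ on $\mathbb R^{m\times n}$, with coefficients determined by the past. Suppose the coefficients of its degree-$d$ part $\pi^{\rm top}$ are bounded by a constant. If $\pi(\zeta_s)=o_P(1)$, then*
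$$\sup\{\|\pi^{\rm top}(S)\|:S\in\mathcal S,\ \|S\|_F\le1\}=o_P(1).$$

To prove this, draw conditionally independent copies $\tilde\zeta^1,\dots,\tilde\zeta^d$ of the first $d$ summands. For $I\subset\{1,\dots,d\}$, let $\zeta^I$ be $\zeta_s$ with the summands in $I$ replaced by their copies. Each $\pi(\zeta^I)$ has the same law as $\pi(\zeta_s)$. Let $\tilde\pi$ be the symmetric multilinear form of $\pi^{\rm top}$. A $d$-fold difference removes all lower-degree terms, so
$$d!\,\tilde\pi(\zeta_s^1-\tilde\zeta^1,\dots,\zeta_s^d-\tilde\zeta^d)=\sum_I(-1)^{|I|}\pi(\zeta^I)=o_P(1).$$

Fix $S_j,S_j'\in\operatorname{supp}\nu$ and $\delta\in(0,1)$. Consider the event that $\zeta_s^j$ is within $\delta$ of $S_j$ and $\tilde\zeta^j$ is within $\delta$ of $S_j'$ for all $j\le d$. For large $K$, its conditional probability given the past is at least some $p_\delta>0$. On this event, the value of $\tilde\pi$ above is within $c\delta$ of $\tilde\pi(S_1-S_1',\dots,S_d-S_d')$, where $c$ does not depend on $K$ or $\delta$. The latter value is determined by the past. Therefore
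$$p_\delta\,\mathbb P\bigl(\|\tilde\pi(S_1-S_1',\dots,S_d-S_d')\|>(c+1)\delta\bigr)\to0 .$$
Since $\delta$ is arbitrary and such differences span $\mathcal S$, multilinearity proves the claim.

**Step 2: invariance under $S^\top S$.** Write $Q=Q_{s-1}$ and $\bar\Delta=e_s+\bar g_s$, both determined by the past. Fix $w\in\mathcal N$ and set
$$\pi_2(Z)=Q^\top(\bar\Delta+Z)^\top(\bar\Delta+Z)w .$$
By (5), $\pi_2(\zeta_s)=o_P(1)$. Step 1 with $d=2$ gives $Q^\top S^\top Sw=o_P(1)$ for all $S\in\mathcal S$. Thus $S^\top Sw\in\mathcal N$, and $\mathcal N^\perp$ is a common singular subspace. This contradicts (B).

From now on assume (A), so that $\zeta_s\in\mathcal S$. Polarization gives
$$(S^\top S'+S'^\top S)w\in\mathcal N\qquad(S,S'\in\mathcal S).\tag{10}$$

**Step 3: the linear term.** Expand $\zeta_s$ in a basis of $\mathcal S$. By (10), $Q^\top\zeta_s^\top\zeta_sw=o_P(1)$. Define the linear map
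$$\varphi(Z)=Q^\top(\bar\Delta^\top Z+Z^\top\bar\Delta)w\quad(Z\in\mathcal S),$$
extended by zero on $\mathcal S^\perp$. Then $\pi_2(0)+\varphi(\zeta_s)=o_P(1)$. Apply Step 1 with $d=1$ to $(\pi_2(0)+\varphi)/(1+\|\varphi\|)$, where $\|\varphi\|$ is the operator norm. This gives $\|\varphi\|/(1+\|\varphi\|)=o_P(1)$, so $\|\varphi\|=o_P(1)$.

**Step 4: the next iteration.** Fix $S'\in\mathcal S$. Put $y=S'w$ and $\lambda(A)=A^\top y+S'^\top Aw$. Step 3 at time $s+1$ says
$$Q_s^\top\lambda(e_{s+1}+\bar g_{s+1})=o_P(1).$$
Decompose the argument as
$$e_{s+1}+\bar g_{s+1}=(\bar\Delta+\bar g_s)+\zeta_s-C_s+(\bar g_{s+1}-\bar g_s).$$
The last term tends to zero. By (10), $Q_s^\top\lambda(\zeta_s)=o_P(1)$. By (4), $\|C_sw\|\le\|C_s\|\|Q_s^\top w\|=o_P(1)$. So the vector $z=\lambda(\bar\Delta+\bar g_s)$, which is determined by the past, satisfies $Q_s^\top(z-C_s^\top y)=o_P(1)$. With $Y=\Delta_sQ$, inequality (5) gives
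$$(z^\top-y^\top C_s)\Delta_s^\top Y=o_P(1).\tag{11}$$

**Step 5: invariance under $S^\top S'$.** For every completion rule,
$$\det(Y^\top Y)\,C_s=Y\operatorname{adj}(Y^\top Y)Y^\top\Delta_s .$$
If $Y$ has rank $r$, this is the formula for the projector. Otherwise $Y^\top Y\operatorname{adj}(Y^\top Y)=0$, hence $Y\operatorname{adj}(Y^\top Y)=0$, and both sides vanish.

Since $Y=C_sQ=O_P(1)$, we may multiply (11) by $\det(Y^\top Y)$ to get
$$\det(Y^\top Y)\,z^\top\Delta_s^\top Y-y^\top Y\operatorname{adj}(Y^\top Y)Y^\top\Delta_s\Delta_s^\top Y=o_P(1).$$
Substitute $\Delta_s=\bar\Delta+\zeta_s$. The left side becomes a polynomial in $\zeta_s$ with coefficients determined by the past. Its first term has degree at most $2r+2$. Its second has degree at most $2r+3$, and its part of that degree is, up to sign,
$$\Psi(Q,S)=y^\top SQ\,\operatorname{adj}(Q^\top S^\top SQ)\,Q^\top(S^\top S)^2Q .$$
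This part involves neither $\bar\Delta$ nor $z$, and its coefficients are bounded. Let $\rho(Q)$ be the supremum of $\|\Psi(Q,S)\|$ over the unit ball of $\mathcal S$. Step 1 with $d=2r+3$ gives $\rho(Q_{s-1})=o_P(1)$.

Now let $Q$ be any orthonormal frame with $\rho(Q)=0$. If $SQ$ has rank $r$, the last two factors of $\Psi(Q,S)$ are positive definite, so $y^\top SQ=0$. By regularity, $\det(Q^\top S^\top SQ)$ is a nonzero polynomial on $\mathcal S$, so such $S$ are dense. Hence $y^\top SQ=0$ for all $S\in\mathcal S$.

The function $\rho$ is continuous on the compact set of frames. So $\rho(Q_{s-1})=o_P(1)$ implies $y^\top SQ_{s-1}=o_P(1)$ for each $S\in\mathcal S$. That is, $S^\top S'w\in\mathcal N$. Thus $\mathcal N^\perp$ splits $\mathcal S$, which contradicts (A). ∎

### B.3 The error buffer

Following [1], put $Z_t=X_t-\bar\eta(e_t+\mu M_{t-1})$. Then $Z_0=X_0$ and $Z_{t+1}=Z_t-\bar\eta g_t$.

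**Lemma 3.** *With an implied constant that is polynomial in $n$, $K$, $G$ and $(1-\mu)^{-1}$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\min\{\|X_t-Z_t\|_F^2,1\}=O(\bar\eta^2+T\bar\eta^4).$$

*Proof.* Let $\Phi_t=\|e_t\|_F^2+\frac{1-\mu}2\|M_{t-1}\|_F^2$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. For the window $t\le s<t+K$, define
$$x=\|e_t\|_F,\quad h=\min\{x^2,\bar\eta^{-2}\},\quad a=\sum_s\|g_s\|_F,\quad D=\frac12\sum_s\bigl(\|C_s\|_F^2+(1-\mu)^2\|M_{s-1}\|_F^2\bigr).$$
Then $\mathbb E_ta^2\le K^2G^2$. By (4), $\|e_{s+1}\|_F^2=\|e_s+g_s\|_F^2-\|C_s\|_F^2$. By convexity, $\|M_s\|_F^2\le\mu\|M_{s-1}\|_F^2+\|C_s\|_F^2/(1-\mu)$. Summing over the window gives
$$\Phi_{t+K}\le\Phi_t+2xa+a^2-D.\tag{12}$$

Apply Lemma 2 with $v$ a top right singular vector of $e_t$. Suppose the first alternative in (8) holds at time $s$. Since $e_t=e_{s+1}+\sum_{j=t}^s(C_j-g_j)$ and $e_{s+1}Q_{s-1}=0$,
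$$\frac{x}{\sqrt nK}\le\|e_tQ_{s-1}\|\le\sqrt{2KD}+a .$$
If the second alternative holds, then $1/K\le\bar\eta\sqrt{2KD}$. In both cases $h\le nK^2(4KD+2a^2)$. This happens with conditional probability at least $1/K$. With $c=1/(16nK^4)$, it follows that
$$\mathbb E_tD\ge4ch-KG^2/2.\tag{13}$$

Let $R=c/(2KG\bar\eta^2)$, and suppose $x\le R$. Then $2KGx\le ch+K^2G^2/c$. This follows from the arithmetic–geometric mean inequality if $x\le1/\bar\eta$, and from the definition of $R$ otherwise. With $\Gamma=3K^2G^2/c$, inequalities (12) and (13) give
$$\mathbb E_t\Phi_{t+K}\le\Phi_t-ch-\tfrac12\mathbb E_tD+\Gamma.\tag{14}$$

Cover the horizon by $J=\lceil T/K\rceil\le T$ consecutive windows, indexed from $0$. Let $j_*$ be the first window with $x>R$, or $J$ if there is none. Summing (14) up to this stopping time, and using $\Phi_0=0$,
$$\mathbb E\Phi_{j_*K}+\mathbb E\sum_{j<j_*}\bigl(ch_j+\tfrac12D_j\bigr)\le\Gamma T.\tag{15}$$
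In particular, $\mathbb P(j_*<J)\le\Gamma T/R^2=O(T\bar\eta^4)$.

Within a window, $\|e_s\|_F\le x+a$. Hence
$$\sum_s\min\{\|X_s-Z_s\|_F^2,1\}\le3\bar\eta^2\Bigl(Kh+Ka^2+\frac{2D}{(1-\mu)^2}\Bigr).$$
By (15), the windows before $j_*$ contribute $O(\bar\eta^2T)$ in expectation. The remaining steps contribute at most $T\,\mathbb P(j_*<J)$. ∎

### B.4 Proof of Theorem 2

Smoothness and Assumption 2 give
$$\mathbb E_tf(Z_{t+1})\le f(Z_t)-\bar\eta\langle\nabla f(Z_t),\nabla f(X_t)\rangle+\frac{L\bar\eta^2}2\Bigl(\|\nabla f(X_t)\|_F^2+\frac{\sigma^2}N\Bigr).$$
The inner product is at least $\frac12\|\nabla f(X_t)\|_F^2-\frac12\|\nabla f(X_t)-\nabla f(Z_t)\|_F^2$. Since $L\bar\eta\le\frac12$,
$$\|\nabla f(X_t)\|_F^2\le\frac4{\bar\eta}\bigl(f(Z_t)-\mathbb E_tf(Z_{t+1})\bigr)+\frac{2L\bar\eta\sigma^2}N+2\|\nabla f(X_t)-\nabla f(Z_t)\|_F^2 .$$
The last squared norm is at most $\max\{L^2,4\omega^2\}\min\{\|X_t-Z_t\|_F^2,1\}$. Take expectations, average over $t$ and apply Lemma 3 to obtain (2). Substituting the stated step size gives (3). ∎

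## C Generic finite sums

*Proof of Corollary 2.* Fix $V$ of dimension $d\in\{1,\dots,n-1\}$, and write $S=(S_1,S_2)$ in an orthonormal basis adapted to $V\oplus V^\perp$. The condition $SV\perp SV^\perp$ reads $S_1^\top S_2=0$. The solutions with $\operatorname{rank}S_1=i$ form a set of codimension
$$(m-i)(d-i)+i(n-d)\ge d(n-d).$$

Let $\mathcal R$ be the semialgebraic set of $(k-1)$-tuples of matrices that all satisfy this condition for one nonzero proper $V$. The subspaces of dimension $d$ form a manifold of dimension $d(n-d)\ge n-1$. So $\mathcal R$ has codimension at least $(k-2)(n-1)>mn$.

Let $\mathcal T$ be the closure of $\{(\nabla F_j(X)-\nabla F_k(X))_{j<k}:X\in\mathbb R^{m\times n}\}$. For definable sets, dimension is additive under products and does not increase under definable maps or closure [15, Ch. 4]. Thus $\dim\mathcal T\le mn$, and the difference set $\mathcal R-\mathcal T$ has positive codimension. It therefore has measure zero. For almost every zero-sum tuple, $(A_j-A_k)_{j<k}\notin\mathcal R-\mathcal T$.

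The law $\nu_X$ is uniform on the $k$ matrices $(\nabla F_j(X)+A_j-\nabla f(X))/b$. These are bounded and Lipschitz in $X$, so $\nu_X$ is uniformly continuous. Every law in the closure has a noise space spanned by $(T_j+A_j-A_k)_{j<k}$ for some $(T_j)\in\mathcal T$. This tuple lies outside $\mathcal R$, so (B) holds. ∎

## D An effective window length

Assume (B) with $\nu_X\equiv\nu$. Let $(H_i)$ be a Frobenius-orthonormal basis of $\mathcal G=\operatorname{span}\{S^\top S:S\in\mathcal S\}$. Let $W=D^\top D'+D'^\top D$, where $D$ and $D'$ are independent and each is the difference of two independent draws from $\nu$. There exist $\ell\le n-1$ and $\theta,p,\gamma\in(0,1]$ with two properties.

- $\mathbb P(|\langle A,W\rangle|\ge\theta)\ge p$ for every unit $A\in\mathcal G$.
- For every frame $Q$ and unit vector $v$, some product $H$ of at most $\ell$ basis matrices, possibly empty, has $\|Q^\top Hv\|\ge\gamma$.

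Both follow by compactness. For the first, the support of $W$ spans $\mathcal G$. For the second, the products of length at most $n-1$ applied to $v$ span a $\mathcal G$-invariant subspace, whose complement has dimension less than $r$ by (B).

**Lemma 4.** *Put $\alpha=(p/5)^\ell$ and $B=1+48\sqrt n\,G/\alpha$. Then (8) holds for every integer*
$$K\ge\max\bigl\{20n/\alpha,\ (4B^2/\theta)^\ell/\gamma\bigr\}.$$

*Proof.* Condition on $\mathcal F_t$ and let $s$ be uniform on the window. Let $\phi_j(Q)$ be the maximum of $\|Q^\top Hv\|$ over products of length at most $j$. Put
$$x_j=\gamma\bigl(\theta/(4B^2)\bigr)^{\ell-j},\qquad u_j=\mathbb P\bigl(\phi_j(Q_{s-1})\ge x_j\bigr),$$
so that $u_\ell=1$.

Suppose $\phi_{j+1}(Q_{s-1})\ge x_{j+1}$ but $\phi_j(Q_{s-1})<x_j$. Then $|q^\top H_iw|\ge x_{j+1}$ for some $i$, some unit $q$ in the span of $Q_{s-1}$, and some $w=Hv$ with $H$ of length $j$. These can be chosen from the past.

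As in Step 1 of Lemma 2, $q^\top Ww$ is an alternating sum of four copies of $q^\top\Delta_s^\top\Delta_sw$. So the latter has modulus at least $\theta x_{j+1}/4$ with conditional probability at least $p/4$. By (5), this forces $\|C_s\|\ge B$ or $\phi_j(Q_s)\ge x_j$. Using (9),
$$u_{j+1}\le u_j+\frac4p(u_j+\beta),\qquad\beta=\frac{4n+1}K+\frac{12\sqrt n\,G}B\le\frac\alpha2 .$$
Hence $1\le(u_0+\beta)/\alpha$, so $u_0\ge\alpha/2\ge1/K$. Since $x_0\ge1/K$, this proves (8). ∎

For fixed $\ell$, the constant $\Lambda$ is therefore polynomial in $n$, $L$, $G$, $(1-\mu)^{-1}$, $1/\theta$, $1/p$ and $1/\gamma$.
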